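# GLIVENKO–CANTELLI TYPE THEOREMS FOR GAUSSIAN PROCESSES: THE NECESSITY OF COMPACTNESS AND THE RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

The empirical joint distribution function of a centered Gaussian process with unit variances converges uniformly if and only if the index set is totally bounded and the paths are uniformly continuous, both for the canonical metric. For a bounded process, the mean error is determined by the least Gaussian width attainable by cutting the index set into $n$ pieces, up to constant factors, a polynomial change of the sample size $n$ and an additive $n^{-1/4}$. The lower bound holds for every measure with $n$ atoms and rests on a new form of Sudakov's minoration. We also determine the error, up to logarithmic factors and under an arbitrary law, for the intersections of a countable family of sets with polynomial bracketing numbers. This yields the exact exponent for fields of Matérn type.

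Keywords: Glivenko–Cantelli theorem, narrow convergence, stochastic suprema, chance constraints, Sudakov minoration.

## 1. Introduction and problem setting

Let $X=\{X_t,\ t\in T\}$ be a stochastic process with a countable index set and law $P$, and let $P_n$ be the empirical measure of $n$ independent copies of $X$. To a *barrier* $g:T\to[-\infty,\infty]$ we associate the values of the joint distribution function and of its empirical counterpart,

$$F(g)=P\{x\mid x\le g\},\qquad F_n(g)=P_n\{x\mid x\le g\}.$$

We study

$$\Delta_n=\sup_g|F_n(g)-F(g)|,\qquad D_n=\mathbb E\Delta_n .$$

The supremum can be restricted to barriers that are rational on a finite set and $+\infty$ elsewhere, so it is measurable. A continuous process on a separable metric space is covered by passing to a countable dense set of indices.

In stochastic programming, $F(g)$ is the probability of a joint chance constraint, and $\Delta_n$ is the error of its sample approximation. For finite $T$, the Vapnik–Chervonenkis theory gives $D_n\le C\sqrt{|T|/n}$; see [16] for related bounds. This says nothing when the constraint is imposed at all times.

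Salinetti and Wets [18] obtain Glivenko–Cantelli theorems, on locally compact spaces, from two ingredients: narrow convergence of $P_n$, and a compactness property that makes narrow convergence uniform (see also [3]). Their result is a sufficient condition and carries no rate. We ask whether compactness is also necessary, and whether the amount of compactness decides the rate.

Let $X$ be centered Gaussian with unit variances. Since $\Delta_n$ is invariant under increasing affine changes of each coordinate, this covers all Gaussian processes with nondegenerate marginals. Put $\rho(s,t)=\|X_s-X_t\|_2$, $w=\mathbb E\sup_t|X_t|$, and

$$\omega(N)=\inf_{\{T_j\}}\ \max_j\ \mathbb E\sup_{s,t\in T_j}(X_s-X_t),$$

where the infimum is over the partitions of $T$ into at most $N$ cells. We call the last expectation the *width* of $T_j$. By the majorizing measure theorem [13], $\omega$ is determined by $\rho$ up to universal factors.

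Our main result, theorem 5.1, states that for $n\ge2$, $w<\infty$ and a universal constant $C$,

$$C^{-1}\min\{1,\omega(n^C)\}\ \le\ D_n\ \le\ C\big(w\,\omega(n^{1/4})+n^{-1/4}\big).\tag{1.1}$$

The lower bound does not need $w<\infty$, and it holds for the error of every probability measure with at most $n$ atoms. It has three main consequences.

- The Glivenko–Cantelli theorem holds exactly when $(T,\rho)$ is totally bounded and the paths are uniformly continuous. In that case every narrowly convergent sequence with limit $P$ converges uniformly.
- The rate is polynomial exactly when the covering numbers of $(T,\rho)$ are polynomial.
- If the metric entropy is of order $r^{-p}$, with $0<p<2$, then $D_n\asymp(\log n)^{1/2-1/p}$.

The polynomial change of $n$ in (1.1) cannot be avoided, because processes with equivalent metrics can have different exponents. To find exponents we prove a second two-sided bound, theorem 4.1, valid under an arbitrary law. For a stationary Gaussian field on $[0,1]^d$ with spectral density of order $(1+|\xi|)^{-d-2\alpha}$, it leads to

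$$D_n=n^{-\min\{1/2,\ \gamma/(\gamma+d)\}+o(1)},\qquad\gamma=\min\{\alpha,2\}.$$

For Brownian motion on $[1,2]$ this is $n^{-1/3+o(1)}$.

General Glivenko–Cantelli classes are characterized by shattering conditions in [20], and universal ones in [21]. The closest results on $F_n$ are sufficient conditions. Molchanov [17] proves a uniform law for capacity functionals of random closed sets, which is closely related to the sufficiency of sample continuity. Kuelbs and Zinn [12] and Gijbels and Nagy [10] prove consistency of related functional depths under restrictions on the barriers or on the law. The empirical process of the one-time marginals is treated in [11]. We know of no earlier two-sided rate over all barriers in terms of the covariance.

Our lower bound measures how well a Gaussian supremum is approximated by a few of its own terms. A related sparsification problem, in which the retained terms may be shifted, is studied in [8]. Information-theoretic treatments of Gaussian suprema and transport appear in [2,15]. Theorem 4.1 has a counterpart for the 1-Wasserstein distance in [4].

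Section 2 collects the tools. Section 3 proves the minoration and relates $\omega$ to a modulus of compactness. Section 4 relates that modulus to the empirical error, and section 5 draws the conclusions.

## 2. Preliminaries

The letters $c,C$ denote positive constants, universal unless a dependence is indicated. For a centered Gaussian family $\{Y_t\}$ of $N$ variables with variances at most $\sigma^2$, we use the following facts [5,13].

- For any real $g_t$, the variable $\varphi=\max_t(Y_t-g_t)$ has variance at most $\sigma^2$, and $\Pr\{\varphi\ge\mathbb E\varphi+u\}\le\exp(-u^2/2\sigma^2)$. Also, $\mathbb E\max_tY_t\le\sigma\sqrt{2\log N}$.
- (Sudakov) If the $Y_t$ are pairwise at $L^2$-distance at least $r$, then $\mathbb E\max_tY_t\ge cr\sqrt{\log N}$.
- (Sudakov–Fernique) Increasing all $L^2$-distances does not decrease $\mathbb E\max_tY_t$.
- (Dudley) The width of a set is at most $C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is its covering number by balls of radius $r$.

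We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information [7]. Fano's inequality says that if $U$ is uniform on $N$ points and can be guessed from $V$ with error probability at most $\epsilon$, then $\mathsf I(U;V)\ge(1-\epsilon)\log N-\log2$.

The main external tool is the *inverse logarithmic Sobolev inequality* of Artstein-Avidan, Klartag, Schütt and Werner [1]. We need only the following case. If $Z'$ has density $\exp(-V)$ on $\mathbb R^k$, with $V$ smooth and $\mathrm{Id}\le\nabla^2V\le a\,\mathrm{Id}$ for some finite $a$, then

$$\mathbb E\log\det\nabla^2V(Z')\le 2\Big(\frac k2\log(2\pi e)-\mathsf h(Z')\Big).\tag{2.1}$$

**DEFINITION 2.1**

Let $P$ be a probability measure on a measurable space $\Xi$, and let $\{K_i\}$ be a countable family of measurable sets, the *constraints*. For a finite set $A$ of indices, put $K_A=\bigcap_{i\in A}K_i$, with $K_\emptyset=\Xi$. The *modulus of compactness* is

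$$e(m)=\sup_A\ \min_{S\subset A,\ |S|\le m}P(K_S\setminus K_A),\qquad m=0,1,\dots$$

For a probability measure $Q$, we write $\|Q-P\|=\sup_A|Q(K_A)-P(K_A)|$.

Thus $e(m)\to0$ means that, up to small probability, every union of complements of constraints has a subcover of uniformly bounded size.

For a process, the constraints are the sets $\{x\mid x_t\le q\}$ with $q$ rational, so that $\|P_n-P\|=\Delta_n$. If the marginals are continuous, then

$$e(m)=\sup_{A,g}\ \min_{S\subset A,\ |S|\le m}\Pr\Big\{\max_{t\in S}(X_t-g_t)\le0<\max_{t\in A}(X_t-g_t)\Big\},$$

where $A\subset T$ is finite, $g\in\mathbb R^A$ and $\max_\emptyset=-\infty$.

The next observation is in the spirit of Schmidt's argument for convex sets [19].

**PROPOSITION 2.2**

If $Q$ is carried by at most $n$ points, then $\|Q-P\|\ge e(n)/2$.

*Proof*

Fix $A$. For each of these points outside $K_A$, choose a constraint of $A$ that it violates. The chosen set $S$ satisfies $|S|\le n$ and $Q(K_S)=Q(K_A)$. Hence $P(K_S\setminus K_A)\le2\|Q-P\|$. □

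A finite centered Gaussian family can be written as $\langle v_t,Z\rangle$, $t\in A$, with $Z$ standard normal in some $\mathbb R^k$. For $g\in\mathbb R^A$ and $\tau>0$, put

$$\psi(z)=\tau\log\sum_{t\in A}\exp\frac{\langle v_t,z\rangle-g_t}{\tau},\qquad p_t(z)=\exp\frac{\langle v_t,z\rangle-g_t-\psi(z)}{\tau}.\tag{2.2}$$

The $p_t(z)$ form a probability vector. The mean of the $v_t$ under it is $\nabla\psi(z)$. Their covariance matrix, denoted by $\Sigma(z)$, equals $\tau\nabla^2\psi(z)$.

We also need a variant of the anti-concentration bound of [6].

**PROPOSITION 2.3**

If $X$ is centered Gaussian with unit variances, then $F(g+\delta)-F(g)\le w\delta$ for every barrier $g$ and every $\delta>0$.

*Proof*

By a monotone limit, we may assume that $T$ is finite, $g$ is real and the unit vectors $v_t$ are distinct. Let $\chi:\mathbb R\to[0,1]$ be smooth and nonincreasing, with bounded derivative. Gaussian integration by parts and $\operatorname{tr}\nabla^2\psi\ge0$ give

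$$\begin{aligned}\mathbb E\big[-\chi'(\psi)|\nabla\psi|^2\big]&=\mathbb E\big[\chi(\psi)\big(\operatorname{tr}\nabla^2\psi-\langle Z,\nabla\psi\rangle\big)\big]\\&\le\mathbb E\big[(1-\chi(\psi))\langle Z,\nabla\psi\rangle\big]\le w.\end{aligned}$$

As $\tau\to0$, almost surely $\psi\to\varphi=\max_t(X_t-g_t)$ and $|\nabla\psi|\to1$. Therefore $\mathbb E[-\chi'(\varphi)]\le w$. Now let $-\chi'$ approximate the uniform density on $[0,\delta]$. □

## 3. A minoration for stochastic suprema

Let $Y_t=\langle v_t,Z\rangle$, $t\in A$, with $|A|=N$. Given $g$ and $S\subset A$, the loss from keeping only the terms in $S$ is

$$G_S=\max_{t\in A}(Y_t-g_t)-\max_{t\in S}(Y_t-g_t)=\tau\log\frac{\max_{t\in A}p_t(Z)}{\max_{t\in S}p_t(Z)}.\tag{3.1}$$

We look for a single barrier that makes this loss large for all small $S$. The one we use is the Schrödinger potential [14] between the law of $Z$ and the uniform measure on $A$.

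**PROPOSITION 3.1**

For every $\tau>0$ there is a $g\in\mathbb R^A$ such that $\mathbb Ep_t(Z)=1/N$ for all $t\in A$.

*Proof*

The smooth function $g\mapsto\mathbb E\psi(Z)+N^{-1}\sum_tg_t$ is unchanged when a constant is added to $g$. It is at least $N^{-1}\sum_tg_t-\min_tg_t$, so it attains its minimum. Its partial derivatives are $1/N-\mathbb Ep_t(Z)$. □

**THEOREM 3.2**

Let $0<\epsilon<1/8$ and $N^\epsilon\ge2/\epsilon$. Suppose the $N$ centered, jointly Gaussian variables $Y_t$ are pairwise at $L^2$-distance at least $r>0$. Then there is a $g\in\mathbb R^A$ such that

$$\Pr\Big\{G_S\ge\tfrac13\epsilon^{3/2}\,r\sqrt{\log N}\Big\}\ge\frac\epsilon2\qquad\text{for every }S\subset A\text{ with }|S|\le N^{1/2-4\epsilon}.$$

*Proof*

Put $\tau^2=\epsilon r^2/(8\log N)$ and take $g$ from proposition 3.1. Let $U$ be a random vector that equals $v_t$ with conditional probability $p_t(Z)$, given $Z$. Then $U$ is uniform on $N$ points. The plan is to show that $Z$ contains almost half of the information in $U$. Write

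$$\mathsf I=\mathsf I(U;Z),\qquad J=\mathbb E\log\det\big(\mathrm{Id}+\Sigma(Z)/\tau^2\big).$$

Given $U=v_t$, the density of $Z$ is $\exp(-V_t)$, where

$$V_t(z)=\tfrac12|z|^2+\big(\psi(z)-\langle v_t,z\rangle\big)/\tau+\text{constant}.$$

The Hessian of $V_t$ is $\mathrm{Id}+\Sigma(z)/\tau^2$. It is bounded and does not depend on $t$. Apply (2.1) to each conditional law and average over $t$. Since $Z$ is standard normal, we obtain

$$J\le2\big(\mathsf h(Z)-\mathsf h(Z\mid U)\big)=2\,\mathsf I.\tag{3.2}$$

Now add the observation $\Theta=U+\tau W$, where $W$ is standard normal in $\mathbb R^k$ and independent of $(U,Z)$. Given $Z$, the covariance of $\Theta$ is $\Sigma(Z)+\tau^2\mathrm{Id}$. Gaussian laws maximize entropy for a given covariance, so $\mathsf I(U;\Theta\mid Z)\le J/2$. The chain rule and (3.2) give

$$\mathsf I(U;Z,\Theta)\le2\,\mathsf I.\tag{3.3}$$

On the other hand, $(Z,\Theta)$ almost determines $U$. With $\Sigma=\Sigma(Z)$, consider the estimate

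$$\hat U=\nabla\psi(Z)+\Sigma(\Sigma+\tau^2\mathrm{Id})^{-1}\big(\Theta-\nabla\psi(Z)\big).$$

Using $x/(1+x)\le\log(1+x)$, then (3.2) and $\mathsf I\le\log N$, we find

$$\mathbb E|U-\hat U|^2=\tau^2\,\mathbb E\operatorname{tr}\big[\Sigma(\Sigma+\tau^2\mathrm{Id})^{-1}\big]\le\tau^2J\le2\tau^2\log N=\epsilon r^2/4.$$

So the point $v_t$ nearest to $\hat U$ differs from $U$ with probability at most $\epsilon$. By Fano's inequality and (3.3), $2\,\mathsf I\ge(1-\epsilon)\log N-\log2$. Since $N^\epsilon\ge2$, it follows that

$$\mathbb E\Big[-\log\max_tp_t(Z)\Big]\le\mathsf H(U\mid Z)=\log N-\mathsf I\le(\tfrac12+\epsilon)\log N.$$

By Markov's inequality, $\max_tp_t(Z)\ge N^{-1/2-2\epsilon}$ with probability at least $\epsilon$.

Finally, $\mathbb E\sum_{t\in S}p_t(Z)\le N^{-1/2-4\epsilon}$. Hence $\max_{t\in S}p_t(Z)\le N^{-1/2-3\epsilon}$ outside an event of probability at most $N^{-\epsilon}\le\epsilon/2$. By (3.1), with probability at least $\epsilon/2$ we have $G_S\ge\tau\epsilon\log N=\epsilon^{3/2}r\sqrt{(\log N)/8}$. □

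Sudakov's minoration says that the supremum is at least of order $r\sqrt{\log N}$. Theorem 3.2 says that, for a suitable barrier, a loss of this order remains after any $N^{1/2-4\epsilon}$ terms have been accounted for. The exponent $1/2$ is optimal, as we note after theorem 5.5.

In the rest of this section, $X$ is centered Gaussian with unit variances. We first convert a loss in the supremum into a loss in probability.

**PROPOSITION 3.3**

Suppose that, on a finite set $A\subset T$, we have $X_t=a_t(\beta\zeta+Y_t)$ in law. Here $a_t>0$, $\beta>0$, the family $Y$ is centered Gaussian with variances at most 3, and $\zeta$ is standard normal and independent of $Y$. Suppose also that some $g\in\mathbb R^A$ satisfies $\Pr\{G_S\ge\eta\}\ge q>0$ whenever $|S|\le m$. Then $e(m)\ge c_{q,\beta}\min\{\eta,1\}$.

*Proof*

Let $\varphi=\max_A(Y-g)$. Adding a constant to $g$, we may assume $\mathbb E\varphi=0$. By Chebyshev's inequality, the event $\{G_S\ge\eta,\ |\varphi|\le\sqrt{6/q}\}$ has probability at least $q/2$.

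For the barrier $(a_tg_t)$, the constraints in $S$ hold and those in $A$ do not all hold exactly when $-\varphi<\beta\zeta\le-\varphi+G_S$. On the event above, the conditional probability of this, given $Y$, is at least $c_{q,\beta}\min\{\eta,1\}$. □

**PROPOSITION 3.4**

(a) If $T$ is covered by $M$ closed $\rho$-balls of radius 1, then for all $\epsilon>0$ and $m\ge1$,

$$\min\{1,\ \omega(C_\epsilon Mm^{2+\epsilon})\}\le C_\epsilon\,e(m).$$

(b) For all $m\ge2$, $\ \min\{1,\omega(m^C)\}\le C\,e(m)$.

*Proof*

In (a), all constants may depend on $\epsilon$. We may assume $e(m)<\delta$ with $\delta$ smaller than a suitable constant. It suffices to cut each of the $M$ balls into $Cm^{2+\epsilon}$ cells of width at most $C\delta$, and then to let $\delta$ decrease to $e(m)$.

Consider the ball $T_0$ with center $t_0$. On it, $a_t=\mathbb EX_tX_{t_0}\in[1/2,1]$. Put $\zeta=X_{t_0}$ and $Y_t=X_t/a_t-\zeta$. Then $Y$ is independent of $\zeta$ and has variances $a_t^{-2}-1\le3$, so proposition 3.3 applies with $\beta=1$. Moreover,

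$$\|Y_s-Y_t\|_2^2=(a_s^{-1}-a_t^{-1})^2+\frac{\rho(s,t)^2}{a_sa_t}\ge\rho(s,t)^2.\tag{3.4}$$

Choose an integer $N\le Cm^{2+\epsilon}$ for which theorem 3.2, with a small enough value of its parameter, applies to all sets $S$ of size at most $m$. If $T_0$ contains $N$ points that are $r$-separated in the metric of $Y$, then theorem 3.2 and proposition 3.3 give

$$\delta>c\min\{1,r\sqrt{\log N}\}.$$

For $r=C\delta/\sqrt{\log N}$, with $C$ large, this is impossible. So $T_0$ is covered by fewer than $N$ balls of radius $r$ in that metric.

Let $A$ be a finite subset of one such ball, with center $t_1$, and put $\mu=\mathbb E\max_AY$. The variable $\max_A(Y_t-Y_{t_1})$ has mean $\mu$. For nonempty $S\subset A$ with $|S|\le m$, the variable $\max_S(Y_t-Y_{t_1})$ has mean at most $r\sqrt{2\log m}$. Both have variance at most $r^2$. Taking $g=0$, Chebyshev's inequality gives

$$\Pr\{G_S\ge\mu-r\sqrt{2\log m}-4r\}\ge1/2.$$

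By proposition 3.3, $\mu\le r\sqrt{2\log m}+4r+C\delta\le C\delta$. By (3.4) and the Sudakov–Fernique inequality, $\mathbb E\max_AX\le C\delta$ as well. Thus each of the small balls has width at most $C\delta$. This proves (a).

For (b), we may assume $e(m)<1/2$. Let $A\subset T$ be finite and $\mu=\mathbb E\max_AX$. Suppose $\mu\ge\sqrt{2\log m}+4$. By Chebyshev's inequality,

$$\Pr\{\max_AX\le\mu-2\}\le1/4,\qquad\Pr\{\max_SX\le\mu-2\}\ge3/4\quad\text{for }|S|\le m.$$

This contradicts $e(m)<1/2$. Hence $\mathbb E\sup_TX\le\sqrt{2\log m}+4$, and Sudakov's minoration allows us to take $M\le m^C$. Now apply (a) with $\epsilon=1$. □

The estimates in the other direction are simpler.

**PROPOSITION 3.5**

Let $N\ge2$, $0<\epsilon\le1$ and $\omega(N)<\delta<\infty$. There is a partition of $T$ into at most $N^{1+\epsilon}$ pieces such that, outside an event of probability at most $N^{-1/\epsilon}$, the oscillation of $X$ on every piece is at most $C_\epsilon\delta$. Consequently, if $w<\infty$,

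$$e(m)\le C_\epsilon w\,\omega(N)+N^{-1/\epsilon}\quad\text{for }m\ge N^{1+\epsilon},\tag{3.5}$$

$$D_n\le C\big(w\,\omega(N)+1/N+N/\sqrt n\big).\tag{3.6}$$

*Proof*

Start from at most $N$ cells of width at most $\delta$. By Sudakov's minoration, each splits into at most $N^\epsilon$ pieces of diameter at most $C_\epsilon\delta/\sqrt{\log N}$. The oscillation on a piece has mean at most $\delta$. By Gaussian concentration, it exceeds $u=C'_\epsilon\delta$ with probability at most $N^{-2-1/\epsilon}$. Summing over the pieces proves the first assertion. Let $B$ be the exceptional set of paths.

Given $A$ and $g$, let $S$ contain a minimizer of $g$ on each nonempty intersection of $A$ with a piece. Outside $B$ we have $\max_A(X-g)\le\max_S(X-g)+u$. So (3.5) follows from proposition 2.3.

For (3.6), take $\epsilon=1$. Choose a point $t_j$ in the $j$th piece, and let $g_j$ be the infimum of $g$ on that piece. Put $O^\pm=\{x\mid x_{t_j}\le g_j\pm u\text{ for all }j\}$. Outside $B$,

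$$O^-\subset\{x\mid x\le g\}\subset O^+,$$

and $P(O^+\setminus O^-)\le2wu$ by proposition 2.3. Therefore

$$\Delta_n\le2wu+P(B)+P_n(B)+\sup_O|P_n(O)-P(O)|,$$

where $O$ ranges over the orthants in the coordinates $t_j$. These form a class of Vapnik–Chervonenkis dimension at most $N^2$, so the last term has mean at most $CN/\sqrt n$ [5]. □

## 4. Intersections of constraints under an arbitrary law

We return to the setting of definition 2.1, with no Gaussian assumption, and write $D_n=\mathbb E\|P_n-P\|$. Put

$$b(\lambda)=\min_{m\ge0}\{e(m)+\lambda m\},\qquad\Phi_n=\frac1{\sqrt n}+\sup_{1/n\le\lambda\le1}\frac{b(\lambda)}{\sqrt{n\lambda}}.$$

A *bracket* of size $\delta$ is a pair of measurable sets $K^-\subset K^+$ with $P(K^+\setminus K^-)\le\delta$. It covers the sets that lie between $K^-$ and $K^+$.

**THEOREM 4.1**

For every law and every countable family of constraints,

$$D_n+n^{-1/2}\ge c\,\Phi_n.$$

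If the constraints are covered by at most $\exp(L)$ brackets of size $1/n$, with $L\ge1$, then

$$D_n\le C\sqrt L\,\log(2n)\,\Phi_n.$$

*Proof*

We begin with the lower bound. Write $D^+=D_n+n^{-1/2}$. Fix $A$, put

$$k_A(\lambda)=\min_{S\subset A}\{P(K_S\setminus K_A)+\lambda|S|\},$$

and let $S_\lambda$ be a minimizer. If $\kappa=\sup_Ak_A(\lambda)$, then $e(\lfloor\kappa/\lambda\rfloor)\le\kappa$, and so $b(\lambda)\le2\kappa$. It is therefore enough to show that $k_A(\lambda)\le CD^+\sqrt{n\lambda}$ for $\lambda_0\le\lambda\le1$, where $\lambda_0=1/(2n)$.

First we bound the size of $S=S_\lambda$. The sets $B_i=K_{S\setminus\{i\}}\setminus K_i$, $i\in S$, are disjoint, and $P(B_i)\ge\lambda$ by minimality. Let $B$ be their union and let $R=\{i\in S\mid P_n(B_i)>P(B_i)\}$. Then

$$K_{S\setminus R}\setminus K_S=\bigcup_{i\in R}B_i\ \cup\ M_R,$$

where $M_R\subset\Xi\setminus B$ depends only on $R$. Condition on which $B_i$, if any, contains each observation. The observations outside $B$ are then independent with law $P(\cdot\mid\Xi\setminus B)$. So the conditional mean of $(P_n-P)(M_R)$ is at most $|(P_n-P)(B)|$ in absolute value. It follows that

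$$\sum_{i\in S}\mathbb E\big[(P_n-P)(B_i)\big]^+\le2D_n+n^{-1/2}.$$

For all but at most one $i$, we have $1/(2n)\le P(B_i)\le1/2$. Comparing the second and fourth binomial moments shows that each corresponding term is at least $c\sqrt{\lambda/n}$. Hence

$$|S_\lambda|\le CD^+\sqrt{n/\lambda}.\tag{4.1}$$

Next let $S=S_{\lambda_0}$. By minimality, $P(K_S\setminus K_i)\le\lambda_0$ for all $i\in A$. Suppose $\ell$ observations fall in $K_S\setminus K_A$. Enlarge $S$ to $S'\subset A$ by adding one violated constraint for each of them. Then

$$P_n(K_S\setminus K_{S'})=\ell/n,\qquad P(K_S\setminus K_{S'})\le\ell/(2n).$$

So $\ell/n\le4\|P_n-P\|$. Taking expectations gives $P(K_S\setminus K_A)\le4D_n$, and with (4.1) we get $k_A(\lambda_0)\le CD^+$.

The function $k_A$ is piecewise linear, with derivative $|S_\lambda|$ almost everywhere. Integrating (4.1) from $\lambda_0$ to $\lambda$ completes the proof of the lower bound.

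For the upper bound, we may assume $L\le n$. Fix $\lambda\ge1/n$, write $b=b(\lambda)$, and let $m$ attain the minimum that defines $b$. Given $A$, start with $S\subset A$ such that $|S|\le m$ and $P(K_S\setminus K_A)\le b$. As long as some $i\in A$ has $P(K_S\setminus K_i)>\lambda$, add it to $S$. This stops with $|S|\le2b/\lambda$.

Let $K_S^-$ and $K_S^+$ be the intersections of the lower and of the upper brackets of the constraints in $S$. Then $P(K_S^+\setminus K_S^-)\le2b$. Define

$$\underline K=K_S^-\cap\bigcap\{K_i\mid P(K_S^-\setminus K_i)\le\lambda\}.$$

Every $i\in A$ appears in this intersection, so $\underline K\subset K_A\subset K_S^+$. Any finite part of the intersection can be replaced by $m$ of its members at a cost of at most $e(m)$. Each of these members removes mass at most $\lambda$ from $K_S^-$. By countability,

$$P(K_S^-\setminus\underline K)\le e(m)+\lambda m=b.$$

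The pair $(\underline K,K_S^+)$ depends only on the list of brackets used for $S$. Hence the sets $K_A$ are covered by at most $\exp(4Lb/\lambda)$ brackets of size $3b$.

Apply this with $\lambda_j=2^{-j}$, $0\le j\le j_*$, where $j_*$ is the last index with $\lambda_j\ge L/n$. Put $\delta_j=b(\lambda_j)+\lambda_j$, and note that $\delta_{j-1}\le2\delta_j$. Approximate $K_A$ successively by its lower brackets $\underline K_j$, starting from $\underline K_{-1}=\emptyset$.

As $A$ varies, the function $1_{\underline K_j}-1_{\underline K_{j-1}}$ takes at most $\exp(CL\delta_j/\lambda_j)$ values, each with second moment at most $C\delta_j$. By Bernstein's inequality, the largest deviation of $P_n-P$ on these functions has mean at most

$$C\delta_j\Big(\sqrt{\frac L{n\lambda_j}}+\frac L{n\lambda_j}\Big)\le C\sqrt L\,\Phi_n.$$

The remainder $K_A\setminus\underline K_{j_*}$ lies inside the gap of a bracket. By the same inequality it contributes at most $C\delta_{j_*}$. This too is at most $C\sqrt L\,\Phi_n$, because $\lambda_{j_*}<2L/n$. Summing over $j$ completes the proof. □

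The chaining step, and the use of disjoint regions for the lower bound, are classical devices [9]. What is special to intersections is that one deterministic modulus controls both sides.

For example, quantile brackets give $L\le C\log(2dn)$ for the coordinate constraints under any law on $\mathbb R^d$. Theorem 4.1 then determines $D_n+n^{-1/2}$ for every $d$-variate distribution function within a factor $C\log^{3/2}(2dn)$.

## 5. Glivenko–Cantelli type results

Throughout this section, $X$ is centered Gaussian with unit variances.

**THEOREM 5.1**

There is a universal constant $C$ such that the following holds for all $n\ge2$.

(a) Every probability measure $Q$ on $\mathbb R^T$ carried by at most $n$ points satisfies

$$\sup_g|Q\{x\mid x\le g\}-F(g)|\ge C^{-1}\min\{1,\omega(n^C)\}.$$

In particular, this lower bound holds for $\Delta_n$, for every sample.

(b) If $w<\infty$, then $D_n\le C\big(w\,\omega(n^{1/4})+n^{-1/4}\big)$.

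*Proof*

Part (a) follows from propositions 2.2 and 3.4(b). For $n\ge16$, part (b) is (3.6) with $N=n^{1/4}$. For smaller $n$ it is trivial. □

**COROLLARY 5.2**

The following are equivalent.

(i) $\Delta_n\to0$ almost surely.

(ii) $F$ is a uniform limit of distribution functions of finitely supported probability measures.

(iii) $(T,\rho)$ is totally bounded and almost all paths are uniformly $\rho$-continuous.

(iv) $P$ is carried by a separable closed subspace of $\ell^\infty(T)$, and whenever probability measures on that subspace converge narrowly to $P$, their distribution functions converge uniformly to $F$.

*Proof*

Clearly (i) implies (ii).

If (ii) holds, theorem 5.1(a) gives $\omega(N)\to0$. The diameter of a cell is at most a constant times its width, so $T$ is totally bounded. By proposition 3.5, for any $u>0$ there is a finite partition on whose pieces $X$ oscillates by at most $u$, with probability at least $1-u$.

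For each pair of pieces containing points at distance at most $r$, fix one such pair of points. On the event just described, the modulus of continuity of $X$ at $r$ is at most $2u$ plus the largest increment over these pairs. The number of pairs is bounded independently of $r$, so this increment tends to 0 in probability as $r\to0$. The modulus is monotone in $r$, and (iii) follows.

If (iii) holds, the uniformly continuous functions on $T$ form a separable Banach space that carries $P$, and $w<\infty$ by Fernique's integrability theorem [13]. If $Q$ is at Prokhorov distance less than $\delta$ from $P$, then

$$F(g-\delta)-\delta\le Q\{x\mid x\le g\}\le F(g+\delta)+\delta.$$

Proposition 2.3 gives (iv).

Finally, (iv) implies (i), because empirical measures on a separable metric space converge narrowly almost surely. □

Let $\mathcal N(r)$ be the covering number of $(T,\rho)$.

**COROLLARY 5.3**

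(a) $D_n=O(n^{-a})$ for some $a>0$ if and only if $\mathcal N(r)=O(r^{-k})$ as $r\to0$, for some finite $k$.

(b) If $0<\omega(N)<\infty$ and $\omega(N^2)\ge c_0\,\omega(N)$ for some $c_0>0$ and all large $N$, then $D_n\asymp\omega(n)$.

(c) If $\log\mathcal N(r)\asymp r^{-p}$ as $r\to0$, with $0<p<2$, then $D_n\asymp(\log n)^{1/2-1/p}$.

The implied constants depend on the process.

*Proof*

A finite value of $\omega$ implies $w<\infty$. For (a), polynomial covering numbers give polynomial decay of $\omega$ by Dudley's bound. The converse holds because widths control diameters. Now apply theorem 5.1.

In (b), the assumption gives $\omega(n^C)\asymp\omega(n^{1/4})\asymp\omega(n)$. It also shows that $\omega(n)$ is at least a negative power of $\log n$, so the term $n^{-1/4}$ is negligible.

In (c), cover $T$ by $N$ balls of radius of order $(\log N)^{-1/p}$. Dudley's bound gives $\omega(N)=O((\log N)^{1/2-1/p})$. Conversely, there are $N^2$ points separated by a distance of order $(\log N)^{-1/p}$. In any partition into $N$ cells, some cell contains $N$ of them. Sudakov's minoration gives the matching lower bound, and (b) applies. □

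In the polynomial regime, theorem 4.1 gives more. Put $\theta(a)=\min\{1/2,\ a/(1+a)\}$.

**THEOREM 5.4**

Suppose $\omega(N)=N^{-a+o(1)}$, with $0<a<\infty$. Then

$$n^{-\theta(2a)-o(1)}\le D_n\le n^{-\theta(a)+o(1)}.$$

If in addition $e(m)=m^{-a'+o(1)}$, then $D_n=n^{-\theta(a')+o(1)}$.

*Proof*

For small $\lambda$, cut $T$ into polynomially many (in $1/\lambda$) cells $T_j$ of width at most $\lambda^2$. The oscillation on a given cell exceeds $\lambda$ with probability at most $\lambda$. For $t\in T_j$ and $k\lambda\le q\le(k+1)\lambda$, the constraint $\{x_t\le q\}$ lies between

$$\{\sup_{T_j}x\le k\lambda\}\quad\text{and}\quad\{\inf_{T_j}x\le(k+1)\lambda\}.$$

This is a bracket of size at most $4\lambda$. Two more such brackets per cell cover the thresholds $|q|>1/\lambda$. So theorem 4.1 applies with $L=O(\log n)$.

A single constraint of probability $1/2$ gives $D_n\ge cn^{-1/2}$. Hence $D_n=\Phi_n\,n^{o(1)}$. An upper or lower bound $m^{-a'+o(1)}$ on $e(m)$ gives the corresponding bound $\lambda^{a'/(1+a')+o(1)}$ on $b(\lambda)$, and then the corresponding bound $n^{-\theta(a')+o(1)}$ on $\Phi_n$. Finally, proposition 3.4(a) and (3.5) show that

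$$m^{-2a-o(1)}\le e(m)\le m^{-a+o(1)}.\qquad\square$$

**THEOREM 5.5**

Let $X$ be the restriction to $[0,1]^d$ of a continuous stationary Gaussian field with unit variance. Suppose its spectral density lies between two positive multiples of $(1+|\xi|)^{-d-2\alpha}$, where $\alpha>0$. With $\gamma=\min\{\alpha,2\}$,

$$e(m)=m^{-\gamma/d+o(1)},\qquad D_n=n^{-\min\{1/2,\ \gamma/(\gamma+d)\}+o(1)}.$$

*Proof*

Constants may depend on the field. The spectral representation gives $\rho(s,t)=|s-t|^{\min\{\alpha,1\}+o(1)}$ as $|s-t|\to0$. Dudley's bound on subcubes and the pigeonhole principle then give

$$\omega(N)=N^{-\min\{\alpha,1\}/d+o(1)}.\tag{5.1}$$

By theorem 5.4, it remains to estimate $e(m)$.

We start with the upper bound. Fix $0<\kappa<\gamma$ with $\kappa\ne1$, and a small $h>0$. By Kolmogorov's criterion and Fernique's theorem, there is an $R=C_\kappa\sqrt{\log(1/h)}$ such that $X$ lies in the ball $\mathcal X$ of radius $R$ in $C^\kappa([0,1]^d)$ with probability at least $1-h^2$. Given $A$ and $g$, we shall find $S\subset A$ with $|S|\le Ch^{-d}$ and

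$$\max_A(x-g)-\max_S(x-g)\le CRh^\kappa\qquad\text{for all }x\in\mathcal X.\tag{5.2}$$

Proposition 2.3 then gives $e(m)\le m^{-\kappa/d+o(1)}$, and we let $\kappa$ increase to $\gamma$.

If $\kappa<1$, take a minimizer of $g$ in each cube of a grid of mesh $h$ that meets $A$.

If $\kappa>1$, we use Minty's change of variables. For $x\in\mathcal X$, choose a maximizer $t$ of $x-g$ on $A$, and put

$$z=t+\sigma\nabla x(t),\qquad\sigma=h^{2-\kappa}/(4R).$$

The points $z$ lie in a fixed bounded set. Cut it into $Ch^{-d}$ cells of diameter at most $h$. For each cell that is reached, choose one function $x'$ that reaches it, and put its maximizer $t'$ in $S$.

Suppose $x$ and $x'$ reach the same cell, and write $|t-t'|=vh$. The maximality of $t'$ for $x'$, followed by Taylor's formula, gives

$$\begin{aligned}(x-g)(t)-(x-g)(t')&\le x(t)-x(t')+x'(t')-x'(t)\\&\le\langle\nabla x(t)-\nabla x'(t'),\,t-t'\rangle+2R(vh)^\kappa\\&\le(v-v^2)h^2/\sigma+2R(vh)^\kappa\\&=Rh^\kappa(4v-4v^2+2v^\kappa)\le3Rh^\kappa.\end{aligned}$$

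This proves (5.2).

We turn to the lower bound. For $\alpha\ge2$, it follows from proposition 3.4(a) and (5.1). For $\alpha<2$, let $A$ be the grid of mesh $h=1/k$, with $N=(k+1)^d$ points.

The covariance matrix of $X$ on $A$ dominates $ch^{2\alpha}\mathrm{Id}$. To see this, restrict the spectral integral to $[-\pi/h,\pi/h]^d$ and use Parseval's identity. The matrix also dominates $c\,\mathbf1\mathbf1^{\top}$. Indeed, take a smooth compactly supported function equal to 1 on the cube, express $\sum_ta_t$ through its Fourier transform, and apply the Cauchy–Schwarz inequality against the spectral density. This gives $(\sum_ta_t)^2\le C\operatorname{Var}(\sum_ta_tX_t)$.

Averaging these two matrix inequalities, we can write, in law,

$$X_t=\beta\zeta+Y_t,\qquad Y_t=s\,\zeta_t+Y'_t,\qquad s=ch^\alpha.$$

Here $\beta>0$ does not depend on $h$, the variables $\zeta,\zeta_t$ are independent and standard normal, and $Y'$ is centered Gaussian and independent of them.

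Apply proposition 3.1 to $Y$ with $\tau=s/(8\sqrt{2\log N})$. Integration by parts in the $\zeta_t$ gives

$$\frac s\tau\,\mathbb E\Big[1-\sum_tp_t^2\Big]=\mathbb E\sum_t\zeta_tp_t\le\sqrt{2\log N}.$$

Since $\max_tp_t\ge\sum_tp_t^2$, we have $\max_tp_t\ge1/2$ with probability at least $3/4$. If $|S|\le N/16$, then $\sum_{t\in S}p_t\le1/4$ with probability at least $3/4$. By (3.1), $G_S\ge\tau\log2$ with probability at least $1/2$. Proposition 3.3 now yields

$$e(\lfloor N/16\rfloor)\ge cN^{-\alpha/d}/\sqrt{\log N},$$

which completes the proof. □

After division by its standard deviation and a logarithmic change of time, Brownian motion on $[1,2]$ is the case $d=1$, $\alpha=1/2$. Its rate is therefore $n^{-1/3+o(1)}$.

Theorem 5.5 also shows in what sense the general bounds are sharp. The upper bound of theorem 5.4 is attained for $\alpha\le1$, and the lower bound for $\alpha\ge2$. For $\alpha\ge2$, an exponent larger than $1/2$ in theorem 3.2 would contradict $e(m)=m^{-2/d+o(1)}$. Finally, for $d\ge2$ and $1<\alpha\le2$, all the metrics $\rho$ are equivalent to the Euclidean one, while the exponents of $D_n$ differ. So no bound that depends only on the equivalence class of $\rho$ can dispense with the polynomial change of $n$ in (1.1).

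For Gaussian distribution functions, then, the two ingredients of [18] account for every Glivenko–Cantelli theorem. Either narrow convergence is uniform, or no sequence of finitely supported measures converges uniformly, however its points and weights are chosen. We have not determined the logarithmic corrections in the polynomial regime. Nor have we extended theorem 5.1 to other log-concave laws: the passage from (2.1) to (3.2) uses the fact that $Z$ is Gaussian.
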